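# The Distance from Learnability to Teachability

Claude

*Autonomous unpublished manuscript*

**Abstract** Shinohara and Miyano proved that teachability by examples implies learnability, and that the converse fails. We determine by how much it fails. A concept class is learnable if and only if it can be made teachable by changing each concept on $O(\log^2 n)$ of the strings of length at most $n$, and this order is optimal. For a finite class of VC dimension $d$, two changed points per concept bring the teaching dimension down to $O(d^2)$, whereas one point gives no bound in terms of $d$.

**Keywords:** Teaching, PAC-learning, Teaching Dimension, VC Dimension.

## 1 Introduction

A teacher who must convince every consistent learner may need far more examples than a learner who draws them at random. Shinohara and Miyano [13, Theorem 1] made this precise. They showed that every class teachable by examples is learnable, while some learnable class needs exponentially many examples to be taught.

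Later work has recovered a converse by weakening the requirement on teaching. In recursive teaching [14], the learner knows an order in which concepts are eliminated. Then $O(d^2)$ examples suffice for a finite class of VC dimension $d$ [8]. Recent preprints show that order $d^2$ can be necessary even for the easiest concept [5, 15, 16]. In another direction, Aaronson and Drucker [1] express every concept as a majority vote of concepts that are easy to teach. These upper bounds do not apply to the teaching dimension [3, 13], which counts the examples needed to teach *each* concept to *all* consistent learners.

We keep that requirement and ask how much the concepts must be changed to meet it. A *revision* changes a few labels of each concept and keeps distinct concepts distinct. The teacher then teaches the revised concept, with its revised labels.

Our main theorem says that a class is learnable exactly when it has a teachable revision changing $O(\log^2 n)$ strings of length at most $n$. We also give a learnable class for which $\Omega(\log^2 n)$ changes are necessary. Thus the first part of the theorem in [13] becomes an equivalence, and the second part becomes a matching lower bound.

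We then turn to finite classes. Two changes per concept give teaching dimension $O(d^2)$, whatever the sizes of the class and the domain. So the bound which [8] guarantees for the easiest concept holds for all revised concepts at once. One change is not enough, already for $d=2$. With $O(d)$ changes the teaching dimension falls to $O(d)$, which is optimal.

To our knowledge, the distance to a teachable class has not been studied before. Earlier ideas used in the proofs are credited where they appear.

## 2 Preliminaries on Keys and Markings

We use the notation of [13]. Let $\Sigma=\{0,1\}$ and $X=\Sigma^*$, and let $X_n$ consist of the strings of length at most $n$. For a concept class $C\subseteq 2^X$ and $c\in C$, put $c_n=c\cap X_n$ and $C_n=\{c_n\mid c\in C\}$. Sets are identified with their characteristic functions, $\oplus$ is symmetric difference, and $\log$ has base 2.

The class $C$ is *learnable* if it can be PAC-learned on $X_n$ from a number of examples polynomial in $n$, $1/\varepsilon$ and $1/\delta$. It is *teachable by examples* if each $c\in C$ has polynomially many examples in $X_n$ from which every consistent learner with hypotheses in $C$ identifies $c_n$. Neither notion restricts running time.

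Let $S$ be a finite set and $E\subseteq 2^S$ a nonempty family. A *sample* $T$ is a set of examples $\langle x,v\rangle\in S\times\{0,1\}$, and $E[T]$ is the family of members of $E$ consistent with $T$. For $Y\subseteq S$, the members of $E|_Y=\{c\cap Y\mid c\in E\}$ are called *patterns*. The *VC dimension* $\mathrm{vc}(E)$ is the largest size of a set $Y$ with $E|_Y=2^Y$.

The *Littlestone dimension* [9] is given by $\mathrm{ld}(E)=0$ if $|E|=1$, and otherwise by

$$\mathrm{ld}(E)=1+\max_x\ \min_{v\in\{0,1\}}\mathrm{ld}(E[\langle x,v\rangle]),$$

where $x$ ranges over the points at which two members of $E$ differ. Both dimensions are at most $\log|E|$.

**Definition 1** ([3, 13]) A set $W\subseteq S$ is a *key* to $c$ in $E$ if no other member of $E$ agrees with $c$ on $W$. The *teaching dimension* $\mathrm{td}(E)$ is the least $k$ such that every member of $E$ has a key of size at most $k$.

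We use the following known facts.

(1) $C$ is learnable if and only if $\log|C_n|$ is bounded by a polynomial in $n$ ([11], [13, Proposition 1]).

(2) $C$ is teachable by examples if and only if $\mathrm{td}(C_n)$ is bounded by a polynomial in $n$ [13, Theorem 2].

(3) If $\mathrm{vc}(E)\le d$ and $|Y|\le m$, then $E$ has at most $\sum_{i\le d}\binom mi$ patterns on $Y$ [12]. This sum is at most $(m+1)^d$, and at most $(em/d)^d$ when $m\ge d\ge1$.

(4) If $\mathrm{vc}(E)\le d$, then at most $d|E|$ unordered pairs of members of $E$ differ at exactly one point [7].

Our plan is to divide a family into parts with small keys, and to write the name of its part into each concept. The first step adapts Littlestone's mistake-bound argument [9].

**Proposition 1** Let $\ell=\mathrm{ld}(E)$. Then $E$ can be partitioned into at most $\ell+1$ families of teaching dimension at most $\ell$.

**Proof** Define the level of $c\in E$ as the largest $j$ for which there is a sample $T$ with $c\in E[T]$, $|T|\le j$ and $\mathrm{ld}(E[T])\le\ell-j$. Levels lie between $0$ and $\ell$. We partition $E$ by level.

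Let $T$ witness that $c$ has level $j$. Suppose that $E[T]$ contains another concept $c'$ of level $j$, and take $x$ with $c(x)\ne c'(x)$. One of the two labels at $x$ lowers the Littlestone dimension of $E[T]$. Then $c$ or $c'$ has level greater than $j$, a contradiction. Hence the points of $T$ form a key to $c$ in its part. □

The name of a part must be written with few changes and verified with few examples.

**Definition 2** An *$(r,w)$-marking of $E$ with $K$ marks* assigns two subsets $Z(c,i)$ and $W(c,i)$ of $S$ to each pair $(c,i)\in E\times\{1,\dots,K\}$. Their sizes are at most $r$ and $w$, respectively, and they satisfy the condition (5):

(5) If $c'\oplus Z(c',i')$ agrees with $c\oplus Z(c,i)$ on $W(c,i)$, then $i'=i$ and $Z(c',i')=Z(c,i)$.

Writing a message by changing one bit of a block is familiar from information hiding [2]. Here the original block must also be recoverable.

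**Proposition 2** Let $\mathrm{vc}(E)\le d$, and let $B\subseteq S$ have $(4d+2)K$ points. Then $E$ has a $(1,|B|)$-marking with $K$ marks in which $Z(c,i)\subseteq B=W(c,i)$.

**Proof** For a nonempty $Q\subseteq E|_B$, let $Q^+$ consist of the subsets of $B$ that differ from some member of $Q$ in at most one point.

Split any $2d+2$ points of $B$ into two halves. On each half, some pattern is missing from $Q$. The combination of these two patterns differs from every member of $Q$ in at least two points, so it is missing from $Q^+$. Thus $\mathrm{vc}(Q^+)\le2d+1$.

At least $|B||Q|/2$ pairs in $Q^+$ differ at exactly one point. By (4), $|Q^+|\ge K|Q|$. Hall's theorem therefore gives a one-to-one map $q:E|_B\times\{1,\dots,K\}\to2^B$ with $|p\oplus q(p,i)|\le1$. For $p=c\cap B$, put $Z(c,i)=p\oplus q(p,i)$. The changed concept has the pattern $q(p,i)$ on $B$, which determines both $p$ and $i$. □

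With a second change, the number of examples no longer depends on the number of marks. The proof uses the symmetry argument of [6, 7]. Inferring a label from the behavior of a version space on random points is an idea of Hanneke [4].

**Proposition 3** Let $\mathrm{vc}(E)\le d$ with $d\ge1$, and let $N=|S|\ge2$. If $300d^2K\log N\le N$, then $E$ has a $(2,56d^2)$-marking with $K$ marks.

**Proof** Draw $x_1,\dots,x_{7d}$ independently and uniformly from $S$. For $V\subseteq E$, let $\Phi(V)$ be the expected number of distinct vectors $(c(x_1),\dots,c(x_{7d}))$ with $c\in V$. Put $s=8d$. By (3), every nonempty $V$ satisfies

$$1\le\Phi(V)\le(7e)^d<(3/2)^s.\tag{6}$$

Call a point $x$ *good* for $V$ if $\Phi(V[\langle x,v\rangle])\le\frac23\Phi(V)$ for some label $v$.

First we show that at least half of the points are good for $V$. We may assume $V\neq\emptyset$. Let $Q$ be the set of vectors $(c(x_1),\dots,c(x_{7d}),c(x))$ with $c\in V$. Let $\Delta(x)$ be the expected number of pairs in $Q$ that differ only in the last coordinate. Computing the expectation of $|Q|$ in two ways gives

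$$\Phi(V[\langle x,0\rangle])+\Phi(V[\langle x,1\rangle])=\Phi(V)+\Delta(x).$$

The set $Q$ has VC dimension at most $d$. When $x$ is also uniform, its $7d+1$ coordinates play symmetric roles. By (4), the average $\bar\Delta$ of $\Delta(x)$ satisfies $(7d+1)\bar\Delta\le d(\Phi(V)+\bar\Delta)$, so $\bar\Delta\le\Phi(V)/6$. Hence at least half of the points have $\Delta(x)\le\Phi(V)/3$, and these points are good.

Next fix a set $B$ of $(4d+2)s\le48d^2\le N/4$ points. Give each point outside $B$ a *rank* in $\{0,\dots,s-1\}$ and a *mark* in $\{1,\dots,K\}$ so that the condition (7) holds:

(7) For every sample $T$ with $|T|<s$, every rank $j$ and every mark $i$, some point of rank $j$ and mark $i$ is good for $E[T]$.

To see that this is possible, choose ranks and marks independently and uniformly. Each $E[T]$ has at least $N/4$ good points outside $B$, so (7) fails with probability at most

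$$(2N+1)^s\,sK\,e^{-N/(4sK)}.$$

The hypothesis gives $N\ge300$ and $sK\le N$, whence $\ln((2N+1)^ssK)\le9d\log N$. It also gives $N/(4sK)>9d\log N$. Thus the probability is less than one.

Now call $T$ a *$j$-sample* if $|T|\le j$, all its points lie outside $B$ and have rank less than $j$, and $\Phi(E[T])\le(2/3)^j\Phi(E)$. The empty sample is a $0$-sample. Define the *level* of $c\in E$ as the largest $j$ such that $c$ is consistent with a $j$-sample, and fix such a sample $T(c)$. By (6), every level is less than $s$.

For $c$ of level $j$ and a mark $i$, use (7) to choose a point $x=x(c,i)$ of rank $j$ and mark $i$ that is good for $E[T(c)]$. For some $v$, the sample $T(c)\cup\{\langle x,v\rangle\}$ is a $(j+1)$-sample. The maximality of $j$ gives $v\ne c(x)$. Consequently:

(8) Every member of $E[T(c)]$ that differs from $c$ at $x(c,i)$ has a higher level than $c$.

We can now define the marking. Apply Proposition 2 to $B$, using the $s$ levels as marks. Let $Z(c,i)$ consist of $x(c,i)$ and the change in $B$ that records the level of $c$. Let $W(c,i)$ consist of $B$, the points of $T(c)$, and $x(c,i)$. Then $|Z(c,i)|\le2$ and $|W(c,i)|\le48d^2+s\le56d^2$.

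Suppose that $c'\oplus Z(c',i')$ agrees with $c\oplus Z(c,i)$ on $W(c,i)$. Agreement on $B$ shows that $c$ and $c'$ have the same level $j$ and the same change in $B$. Both $x=x(c,i)$ and $x'=x(c',i')$ have rank $j$, so neither occurs in $T(c)$. Hence $c'\in E[T(c)]$, and (8) gives $c'(x)=c(x)$. The changed concepts also agree at $x$, and $c$ was changed there. Therefore $c'$ was changed there too, which means $x'=x$. It follows that $i'=i$ and $Z(c',i')=Z(c,i)$. □

## 3 Teachability after Revision

This section measures the distance from a learnable class to a teachable one. A single revised concept must serve for all $n$, and its key in the $n$th subclass may use only strings of length at most $n$.

**Definition 3** Let $r$ be a function of $n$. An *$r$-revision* of a concept class $C$ is a one-to-one map $f:C\to2^X$ such that $|(c\oplus f(c))\cap X_n|\le r(n)$ for all $c\in C$ and $n\ge0$.

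**Theorem 1**

(a) A concept class $C$ is learnable if and only if it has an $O(\log^2n)$-revision $f$ such that $f(C)$ is teachable by examples.

(b) There is a learnable class $C^*$ with the following property. If $f$ is an $r$-revision of $C^*$ and $f(C^*)$ is teachable by examples, then $r(n)\ge\frac16\log^2n$ for all sufficiently large $n$.

**Proof** (a) Suppose that $f$ is an $r$-revision and $\mathrm{td}(f(C)_n)\le p(n)$ for a polynomial $p$. The set $c_n$ is determined by a labeled key to $f(c)_n$ together with the changed strings in $X_n$. Thus

$$|C_n|\le(2|X_n|+1)^{p(n)}(|X_n|+1)^{r(n)}.$$

By (1), $C$ is learnable whenever $r$ is polynomially bounded.

Conversely, let $C$ be learnable. By (1), there is an integer $a\ge1$ with $\log|C_n|\le n^a$ for all $n\ge2$. Proposition 1 partitions $C_n$ into at most $n^a+1$ families of teaching dimension at most $n^a$. Let $\chi_n(c)$ be the index of the part containing $c_n$. We shall record these indices for many consecutive lengths in one mark.

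Put $g(n)=\lfloor n/(4a\log n)\rfloor$. Choose $n_1\ge2$ so that $g(n)\ge1$ and $300n^{2a+1}\le2^{n/2}$ for all $n\ge n_1$, and define $n_{j+1}=n_j+g(n_j)$. The $j$th mark of $c$ is the list

$$(\chi_n(c))_{n_j\le n<n_{j+1}}.$$

Each entry has at most $(2n_j)^a\le n_j^{2a}$ values, so there are at most $2^{n_j/2}$ such lists.

Apply Proposition 3 to $S=\Sigma^{n_j}$ and $E=\{c\cap S\mid c\in C\}$, with $d=n_j^a$ and these lists as marks. Its hypothesis holds by the choice of $n_1$. Let $Z_j(c)$ and $W_j(c)$ be the sets assigned to $c\cap S$ and the $j$th mark of $c$. Define

$$f(c)=c\oplus\bigcup_{j\ge1}Z_j(c).$$

Since $g(n)\ge n/(8a\log n)$ for $n\ge n_1$, the interval $[2^t,2^{t+1})$ contains at most $8a(t+1)+1$ of the lengths $n_j$. Each such length contributes at most two changes. Hence $f$ changes $O(a\log^2n)$ strings in $X_n$.

It remains to find keys. For $n<n_1$ we use all of $X_n$. For $n_j\le n<n_{j+1}$, let $W$ be the union of $W_1(c),\dots,W_j(c)$ and a smallest key to $c_n$ in its part. Then $W\subseteq X_n$ and $|W|\le56n^{2a+1}+n^a$.

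Suppose that $f(c')$ agrees with $f(c)$ on $W$. By (5), the two concepts have the same changes in $X_n$, and $\chi_n(c')=\chi_n(c)$. Thus $c'_n$ lies in the same part as $c_n$ and agrees with it on $W$. It follows that $c'_n=c_n$ and $f(c')_n=f(c)_n$. Hence $W$ is a key, and $f(C)$ is teachable by (2). The same argument shows that $f(c')=f(c)$ implies $c'_n=c_n$ for all $n\ge n_1$, so $f$ is one-to-one.

(b) Let $C^*$ consist of the finite sets that contain at most $i$ strings of length $i$, for every $i$. Then $\log|C^*_n|=O(n^3)$, so $C^*$ is learnable. Let $H=f(C^*)$, and suppose that $\mathrm{td}(H_i)\le p(i)$ for a polynomial $p$.

Fix $n$ and choose a random concept $c\subseteq X_n$ as follows. Independently for each $i\le n$, draw a size uniformly from $\{0,\dots,i\}$, and let $c\cap\Sigma^i$ be a uniform set of that size. We first bound the probability that $c_m\oplus Z\in H_m$ for a fixed $m\le n$ and a fixed $Z\subseteq X_m$.

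Let $A=\{h\oplus Z\mid h\in H\}$. Then $\mathrm{td}(A_i)\le p(i)$ for all $i$. For $1\le i\le m$, condition on $c_{i-1}$ and put

$$F=\{Y\subseteq\Sigma^i\mid c_{i-1}\cup Y\in A_i\}.$$

Fix a key of size at most $p(i)$ to each member of $F$ in $F$. As in Lubell's argument [10], form a random chain $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_i$ by adding distinct uniform strings of length $i$.

If $Y_v$ and a later set of the chain both belong to $F$, then $Y_i-Y_v$ meets the key to $Y_v$. Given $Y_v\in F$, this has probability at most $ip(i)/(2^i-i)$. Therefore the expected number of members of $F$ on the chain is at most

$$1+\frac{i^2p(i)}{2^i-i}.$$

This is at most $2$ for $i\ge i_0$, where $i_0\geq 1$ depends only on $p$. A uniform member of the chain is distributed as $c\cap\Sigma^i$. Thus the conditional probability that $c_i\in A_i$ is at most $2/(i+1)$ for $i\ge i_0$. Since $c_m\in A_m$ implies $c_i\in A_i$ for all $i\le m$, we obtain

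$$\Pr(c_m\oplus Z\in H_m)\le\prod_{i=i_0}^m\frac2{i+1}=2^{-m\log m+O(m)},\tag{9}$$

uniformly in $Z$ and $n$.

Define $\|Z\|=\sum_{z\in Z}(|z|+1)$. Writing out the strings of $Z$, each followed by a separator, shows that at most $3^{t+1}$ sets have $\|Z\|\le t$. Call $m$ *bad* if $c_m\oplus Z\in H_m$ for some $Z\subseteq X_m$ with $\|Z\|\le\frac12m\log m$. Since $\frac12\log3<1$, (9) gives an $m_0\ge2$, independent of $n$, such that each $m$ with $m_0\le m\le n$ is bad with probability at most $2^{-m}$.

Hence there is a $c\in C^*$ for which no such $m$ is bad. For this concept, put $Z_m=(c\oplus f(c))\cap X_m$. Then $\|Z_m\|>\frac12m\log m$ for $m_0\le m\le n$. Every string $z\in X_n$ satisfies $\sum_{m=|z|}^n\frac{|z|+1}{(m+1)(m+2)}\le1$. Summing over $z\in Z_n$ gives

$$r(n)\ge|Z_n|\ge\sum_{m=0}^n\frac{\|Z_m\|}{(m+1)(m+2)}\ge\sum_{m=m_0}^n\frac{m\log m}{2(m+1)(m+2)}=\Big(\frac{\ln2}4+o(1)\Big)\log^2n.$$

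Finally, $\frac{\ln2}4>\frac16$. □

Taking $f$ to be the identity recovers both parts of Theorem 1 of [13]. Part (b) did not use that $f$ is one-to-one, so merging concepts cannot lower the order of the distance.

## 4 Cost of a Revision

Theorem 1 allows keys of any polynomial size. We now fix a finite family $E\subseteq2^S$ and compare the size of its keys with its VC dimension, which governs the number of random examples needed to learn it. The subsections establish the following.

- One change per concept gives keys of logarithmic size for fixed VC dimension, but not of bounded size.
- Two changes give keys of size quadratic in the VC dimension.
- Linearly many changes give keys of linear size.

**Definition 4** For an integer $r\ge0$, let $\mathrm{td}_r(E)$ be the minimum of $\mathrm{td}(f(E))$ over all one-to-one maps $f:E\to2^S$ such that $|c\oplus f(c)|\le r$ for every $c\in E$.

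Throughout this section, $d\ge1$ is an integer with $\mathrm{vc}(E)\le d$, and we write $N=|S|$, $M=|E|$ and $\ell=\mathrm{ld}(E)$.

**Proposition 4** Suppose that $E$ has an $(r,w)$-marking with $K$ marks and a partition into at most $K$ families of teaching dimension at most $k$. Then $\mathrm{td}_r(E)\le w+k$.

**Proof** For $c$ in the $i$th part, put $f(c)=c\oplus Z(c,i)$. Take the union of $W(c,i)$ and a smallest key to $c$ in its part. If $f(c')$ agrees with $f(c)$ on this set, then by (5) $c'$ has the same part and the same changes as $c$. Hence $c'=c$. □

### 4.1 One change is not enough for bounded keys

**Theorem 2**

(a) $\mathrm{td}_1(E)\le(4d+3)(\ell+1)$.

(b) For every $k\ge1$ there is a family $E$ with $\mathrm{vc}(E)\le2$, $\mathrm{ld}(E)\le k+3$ and $\mathrm{td}_1(E)>k$.

**Proof** (a) If $N<(4d+2)(\ell+1)$, use $S$ as a key. Otherwise combine Propositions 1, 2 and 4.

(b) Take three disjoint complete $(k+1)$-ary trees with leaves at depth $k+2$. Let $F_0,F_1,F_2$ be their sets of non-root nodes, indexed modulo 3, and let $S$ be their union. For $v\in S$, let $P(v)$ consist of $v$ and its non-root ancestors. Define

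$$E=\{\emptyset\}\cup\{\{z\}\cup P(v)\mid z\in F_i,\ v\in F_{i+1},\ i=0,1,2\}.$$

Every member has at most $k+3$ points. Always choosing the label 1 in the recursion for $\mathrm{ld}$ shows that $\mathrm{ld}(E)\le k+3$.

Suppose that $E$ has all eight patterns on three points. These points lie in some member $\{z\}\cup P(v)$ with $v\in F_{i+1}$. Two of them, $x$ and $y$, lie in $P(v)$, with $x$ an ancestor of $y$. The third point $u$ lies in $F_i\cup F_{i+1}$. A member containing $y$ but not $x$ has the form $\{y\}\cup P(v')$ with $v'\in F_{i+2}$, so it does not contain $u$. This contradiction gives $\mathrm{vc}(E)\le2$.

Now suppose that $f$ changes at most one point of each member and $\mathrm{td}(f(E))\le k$. All keys below have size at most $k$. Let $W_0$ be a key to $f(\emptyset)$. Some singleton $\{z\}$ agrees with $f(\emptyset)$ on $W_0$: take $f(\emptyset)$ itself if it is nonempty, and otherwise any $z\notin W_0$. Let $z\in F_i$.

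We walk down the tree of $F_{i+1}$. Let $v_0$ be a child of the root whose subtree avoids $W_0$, and let $v_1$ be any child of $v_0$. For $j=1,\dots,k+1$, put $c^j=\{z\}\cup P(v_j)$ and choose a key $W_j$ to $f(c^j)$. If $j\le k$, let $v_{j+1}$ be a child of $v_j$ whose subtree avoids $W_j$.

Each $c^j$ has at least three points, so $f(c^j)\ne f(\emptyset)$. But $c^j$ agrees with $f(\emptyset)$ on $W_0$. Hence $f$ must change $c^j$ at a point of $W_0$. Two indices $j<j'$ use the same point. Then $f(c^j)\oplus f(c^{j'})=P(v_{j'})-P(v_j)$ is nonempty and avoids $W_j$, contrary to the choice of $W_j$. □

Thus, for each fixed $d\ge2$, the worst key size after one change is linear in the Littlestone dimension.

### 4.2 Two changes give keys of quadratic size

We need a partition whose keys depend only on $d$. The step below that replaces many examples by a pattern on a small set is due to Hu, Wu, Li and Wang [8], who use it to find one concept with a small key. We apply it to all concepts and count the resulting parts.

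**Proposition 5** $E$ can be partitioned into at most $2^{13\sqrt{\log M}}$ families of teaching dimension at most $504d^2$.

**Proof** For $V\subseteq E$, let $\Pi(V)$ be the largest number of patterns of $V$ on a set of at most $9d-1$ points. On a set of $9d$ points, (4) gives a point whose deletion loses at most one ninth of the patterns. Hence:

(10) $V$ has at most $\frac98\Pi(V)$ patterns on any set of at most $9d$ points.

For $0\le i\le24d$, put $y_i=(8/7)^i$ and $k_i=21d(24d-i)$. Say that $D\subseteq E$ has *type* $(i,R)$ if every $c\in D$ is consistent with a sample $U$ such that

$$|U|\le k_i,\qquad\Pi(D[U])\le y_i,\qquad|D[U]|\le R.$$

By (3) and $9e<(8/7)^{24}$, the family $E$ has type $(24d,M)$. A nonempty family of type $(0,R)$ has teaching dimension at most $k_0=504d^2$.

We claim that a family $D$ of type $(i,R)$ with $i\ge1$ can be partitioned into possibly empty families $D^0,D^1,\dots$, where $D^j$ has type $(i-1,R2^{-ij/12})$.

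Call a pair of samples $(U,T)$ a *$j$-pair* if

$$|U|\le k_i,\qquad\Pi(D[U])\le y_i,\qquad|T|\le21d,\qquad|D[U\cup T]|\le R2^{-ij/12}.$$

Put $c\in D$ into $D^j$ for the largest $j$ such that $c\in D[U\cup T]$ for some $j$-pair. This is well defined, since $j=0$ is possible and the last bound tends to zero. Fix such a pair for $c$, and write $V=D[U]$ and $G=D^j[U\cup T]$. It suffices to show that $\Pi(G)\le y_{i-1}$.

Suppose instead that $G$ has $g>y_{i-1}$ patterns on a set $Y$ of at most $9d-1$ points. Then $g\ge2$. Regard each of these patterns $p$ as a sample on $Y$, and let $T_p$ consist of the examples of $T$ violated by some member of $V[p]$.

If $\langle x,v\rangle\in T_p$, then $V[p]$ has both labels at $x$, because the members of $G$ satisfy $T$. For a fixed example, the number of such patterns $p$ is at most the number of patterns that $V$ gains when $x$ is added to $Y$. By (10), this is at most $\frac98y_i-g<\frac27g$. Therefore $\sum_p|T_p|\le6dg$, and more than $g/2$ patterns satisfy $|T_p|\le12d$.

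The number of these patterns is at least $\max\{2,\frac7{16}y_i\}\ge2^{i/12}$. Here the first term suffices for $i\le12$ and the second for $i\ge12$. For each of them, $|p\cup T_p|\le21d$ and

$$V[p\cup T_p]=V[p\cup T].$$

These families are disjoint subsets of $V[T]$, and each contains a member of $G$. The smallest has at most $R2^{-i(j+1)/12}$ members. So some member of $D^j$ is consistent with a $(j+1)$-pair $(U,p\cup T_p)$. This contradiction proves the claim.

Apply the claim successively for $i=24d,\dots,1$. The final parts are indexed by sequences $(j_1,\dots,j_{24d})$ of nonnegative integers, and a part can be nonempty only if $\sum_iij_i\le12\log M$. We count these sequences by the classical estimate for integer partitions. For any $u>0$, their number is at most

$$e^{12u\log M}\prod_{i\ge1}\frac1{1-e^{-ui}}=\exp\Big(12u\log M+\sum_{t\ge1}\frac1{t(e^{ut}-1)}\Big)\le\exp\Big(12u\log M+\frac5{3u}\Big).$$

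The infimum over $u$ is $\exp(2\sqrt{20\log M})\le2^{13\sqrt{\log M}}$. □

**Theorem 3** $\mathrm{td}_2(E)\le5000d^2$.

**Proof** First suppose that $\log M\le4096d^2$. Proposition 1 gives at most $(65d)^2$ parts of teaching dimension at most $4096d^2$. If $N<780d^2$, use $S$ as a key. Otherwise choose two disjoint blocks of $(4d+2)\cdot65d\le390d^2$ points each, and apply Proposition 2 to each block with $65d$ marks. Together they give a $(2,780d^2)$-marking with $(65d)^2$ marks. Proposition 4 yields $\mathrm{td}_2(E)\le4876d^2$.

Now suppose that $\log M>4096d^2$, and put $\lambda=\log N$. By (3), $\log M\le2d\lambda$. Hence $\lambda>2048d$ and

$$\sqrt{\log M}\le\frac{\log M}{64d}\le\frac\lambda{32}.$$

The partition of Proposition 5 therefore has $K\le\sqrt N$ parts. Moreover, $300d^2\lambda\le\lambda^3\le\sqrt N$, so Proposition 3 applies. Proposition 4 yields $\mathrm{td}_2(E)\le56d^2+504d^2$. □

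By Theorems 2 and 3, two is the least number of changes that bounds the teaching dimension by a function of the VC dimension.

### 4.3 Linearly many changes give keys of linear size

**Theorem 4** $\mathrm{td}_{64d}(E)\le1024d$.

**Proof** If $N\le1024d$, use $S$ as a key. Otherwise put $k=64d$ and $u=N/(8k)>2$. We choose a sample $T(c)$ on $k$ distinct points for each $c\in E$ in turn. We require that every member of $E$ violate more than $k/4$ of its examples, and that it share fewer than $k/4$ examples with each sample chosen earlier.

Draw a uniform set of $k$ points with independent uniform labels. By (3) and Hoeffding's inequality, the first requirement fails with probability at most $(64e)^de^{-k/8}<1/2$. The second fails with probability at most

$$M\,2^k\Big(\frac k{2N}\Big)^{k/4}=Mu^{-16d}\le\Big(\frac{512e}{u^{15}}\Big)^d<\frac12.$$

Thus a suitable sample exists at every step.

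Obtain $f(c)$ by overwriting $c$ with the labels of $T(c)$. Suppose that $c'\ne c$ and $f(c')$ is consistent with $T(c)$. Then every example of $T(c)$ violated by $c'$ belongs to $T(c')$. There are more than $k/4$ of them, a contradiction. Hence $f$ is one-to-one, and the points of $T(c)$ form a key to $f(c)$. □

The order of this key size is optimal, since the family of all subsets of $d$ points has $\mathrm{td}_r=d$ for every $r$. The following table collects the bounds.

| Changes per concept | Upper bound on key size | Lower bound in the worst case |
|---|---|---|
| $0$ | $M-1$ | $M-1$, already for $d=1$ [13] |
| $1$ | $(4d+3)(\ell+1)$ | $\ell-2$, already for $d=2$ |
| $2$ | $O(d^2)$ | $d$ |
| $64d$ | $O(d)$ | $d$ |

## 5 Conclusion

Learnability and teachability can differ exponentially in the number of examples, but they are close when measured in changed labels. The worst-case distance is $\Theta(\log^2n)$ strings in the model of [13]. It is exactly two points per concept for finite classes whose keys are to be bounded in terms of the VC dimension.

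Two questions remain. We do not know whether a constant number of changes always permits keys of size $o(d^2)$. Our revisions are also existential, and the complexity of computing them for a succinctly represented class is open.
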